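# What Gradient Clipping Buys Adam under Heavy-Tailed Noise: Necessity, Insufficiency, and the Optimal Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized SGD tolerates heavy-tailed gradient noise without clipping, yet Adam, the most widely used normalized method, is routinely run with it. We determine what clipping does for Adam on smooth nonconvex problems whose noise has a bounded $p$-th moment, $1<p<2$. With a constant stabilizer, Adam with ordinary norm clipping attains the rate $T^{-(p-1)/(3p-2)}$ of normalized SGD, up to logarithms, if and only if $p\ge 4/3$. Clipping is necessary for this rate. Below $4/3$ we find the exact exponent, and for $p<\sqrt{17}-3$ clipped Adam does not converge, even with a tuned threshold. The cause is that hard clipping hides its own bias from Adam's denominator. We show that compressing large gradients by a square root restores convergence for every $p>1$, and that no clipping rule has a better exponent. The upper bounds hold with high probability for coordinatewise Adam with momentum and bias correction, without delayed step sizes or a bounded objective. The matching lower bounds hold in one dimension.

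## 1 Introduction

We consider the problem of finding a stationary point of a smooth function $f:\mathbb R^d\to\mathbb R$ from stochastic gradients $g_t=g(w_t;\xi_t)$, where the $\xi_t$ are independent and identically distributed. Measurements on attention models led Zhang et al. (2020) to replace bounded variance by the following condition.

**Assumption 1.** There are $\sigma>0$ and $p\in(1,2)$ such that, for every $w$,
$$\mathbb E\,g(w;\xi)=\nabla f(w),\qquad \mathbb E\|g(w;\xi)-\nabla f(w)\|^p\le\sigma^p .$$

The usual measure of performance is $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(w_t)\|$. Its dimension-free minimax rate is $T^{-(p-1)/(3p-2)}$ (Zhang et al., 2020; Liu and Zhou, 2025).

### 1.1 Main Approaches to Controlling Heavy-Tailed Gradients

Clipping (Zhang et al., 2020) and clipping combined with normalization (Cutkosky and Mehta, 2021) were the first remedies. Sun, Liu and Yuan (2025) asked whether clipping is needed once the update is normalized, and what the combination adds. Their results, with those of Hübler et al. (2025) and Liu and Zhou (2025), show that normalized SGD has the same optimal exponent with or without clipping.

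The combination used to train language models is a different one: the gradient is clipped and then passed to Adam (Kingma and Ba, 2015). We study this combination and allow the clipping to have a general shape.

**Definition 1.** A *clipping rule* is a nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(u)/u$ is nonincreasing and $\varphi(u)=u$ for $u\le\sigma$. It acts by $\mathrm{Clip}_\varphi(g)=\varphi(\|g\|)\,g/\|g\|$, with $\mathrm{Clip}_\varphi(0)=0$.

Every clipping rule is continuous. The last condition fixes the scale, because shrinking all gradients by one factor is the same as changing Adam's stabilizer. The identity is a clipping rule. Our main examples are *hard clipping* and *root clipping*:
$$\varphi^{\rm hard}_h(u)=\min\{u,h\},\qquad \varphi^{\rm root}_h(u)=\min\{u,\sqrt{hu},\,s_h\sqrt T\},\qquad s_h:=\sigma^{p/2}h^{1-p/2}.$$
Here $h\ge\sigma$, and root clipping also requires $h\le\sigma T^{1/p}$. The cap $s_h\sqrt T$ affects only gradients of norm at least $\sigma T^{1/p}$.

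> **Algorithm 1: Adam with Clipping (AdamC)**
>
> **Require:** step sizes $\gamma_t$, parameters $\beta_1,\beta_2\in[0,1)$, stabilizer $\lambda>0$, rule $\varphi$
>
> **Initialization:** $w_1$, $m_0=v_0=0$
>
> **for** $t=1,\dots,T$ (steps 2 and 3 are coordinatewise)
>
> **step 1:** $\hat g_t=\mathrm{Clip}_\varphi(g_t)$
>
> **step 2:** $m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2$
>
> **step 3:** $D_t=\lambda+\sqrt{v_t/(1-\beta_2^t)}$ and $u_t=m_t/((1-\beta_1^t)D_t)$
>
> **step 4:** $w_{t+1}=w_t-\gamma_tu_t$

### 1.2 Open Questions and Main Results

Since clipping does not change the exponent of normalized SGD, the first question is whether the same holds for Adam.

- **Q1.** *Does clipping improve the convergence exponent of Adam?*

It does. With a constant stabilizer and $p\ge4/3$, hard clipping gives Adam the exponent $(p-1)/(3p-2)$. Without clipping, every choice of step size and $\beta_2$ is polynomially slower.

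- **Q2.** *Is hard clipping enough to make Adam converge under heavy-tailed noise?*

It is not. For $p<4/3$ the exponent deteriorates, and for $p<\sqrt{17}-3\approx1.12$ the worst-case error stays above a positive constant. With a negligible stabilizer, this failure extends to $p<4-2\sqrt2\approx1.17$.

- **Q3.** *Which clipping rule is best for Adam, and what rate does it give?*

Root clipping converges for every $p>1$ and has the best exponent among all clipping rules. It is polynomially faster than hard clipping exactly when $p<4/3$. Table 1 collects the results.

**Table 1.** Exponents $\alpha$ of the tuned worst-case error $T^{-\alpha}$, up to logarithms (Theorem 3). The first row is a one-sided baseline. All other entries are exact.

| Clipping | Stabilizer | $1<p<4/3$ | $4/3\le p<2$ |
|---|---|---|---|
| none | constant | at most $\frac{(5p-6)_+}{4p}$ | at most $\frac{5p-6}{16(p-1)}$ |
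| hard | constant | $\frac{(p^2+6p-8)_+}{8p}$ | $\frac{p-1}{3p-2}$ |
| **root (best rule)** | constant | $\frac{4(p-1)^2}{p(3p-2)}$ | $\frac{p-1}{3p-2}$ |
| hard | $\sigma/\sqrt T$ | $\frac{(8p-p^2-8)_+}{8p}$ | $\frac{2(p-1)^2}{p(3p-2)}$ |
| **root (best rule)** | $\sigma/\sqrt T$ | $\frac{2(p-1)^2}{p(3p-2)}$ | $\frac{2(p-1)^2}{p(3p-2)}$ |

### 1.3 Contributions

- We prove a high-probability guarantee for Algorithm 1 with any rule between hard and root clipping (Theorem 1).
- We prove a lower bound for every clipping rule, governed by the same quantities (Theorem 2).
- We deduce the exact exponents of hard clipping and of the best rule, which answers Q1–Q3 (Theorem 3).

### 1.4 More Related Works

**Clipped adaptive methods.** The closest work is Chezhegov et al. (2025), who show that clipping improves the dependence on the confidence level. Their guarantees use either a delayed denominator, or a scalar denominator together with a bounded objective. As Liu (2026) observes, this leaves out the coordinatewise method without delay. Zhu and Huang (2026) analyze clipped Adam-type methods under a moment of order greater than two. To our knowledge, matching bounds for Algorithm 1 with clipping were not known for any $p<2$.

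**Unclipped adaptive methods.** Liu (2026) proves convergence of AdaGrad for $p>4/3$. Pang (2026) and Oowada and Iiduka (2026) study unclipped Adam, and Kim and Fan (2026) study coordinatewise stabilizers. Yu et al. (2026) ask whether AdamW can match sign-based methods. They show that outliers stored in the denominator can stall it on a slope, and our Lemma 5 is a version of that mechanism. The use of rare large gradients to drive Adam uphill goes back to Reddi et al. (2018).

**Other nonlinearities.** Slowly growing influence functions are classical in robust estimation (Catoni, 2012). Jakovetić et al. (2023) analyze general nonlinearities in SGD, and Wang et al. (2025) apply a coordinatewise power to gradients before Adam. Our contribution is to identify the optimal shape for Adam.

**Notation.** The norm is Euclidean and $x_+=\max\{x,0\}$. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$. The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $p$ and $\beta_1$ unless stated otherwise.

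## 2 Assumptions and Technical Novelty

### 2.1 The Remaining Assumption and Two Key Quantities

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz and $f(w_1)-\inf f\le\Delta$, where $L,\Delta>0$.

Assumption 1 permits an outlier of size $M\ge\sigma$ with probability about $(\sigma/M)^p$. Its contribution to the mean gradient, and its contribution to Adam's denominator after clipping, are
$$a(M)=\sigma^pM^{1-p},\qquad z(M)=(\sigma/M)^{p/2}\varphi(M).$$
Both of our bounds are expressed through
$$R_{\rm clip}(h)=\sup_{M\ge h}\frac{a(M)^2}{\lambda+a(M)+z(M)},\qquad R_{\rm mem}(K)=\frac{(\sigma K^{1/p-1})^2}{\lambda+\sigma K^{1/p-1}},$$
with $R_{\rm clip}(\infty)=0$.

### 2.2 An Informal Explanation of the Results

Suppose that outliers of size $M$ are clipped. The other samples can then point uphill on a slope of size $a(M)$, and Adam follows them at speed $\gamma a/(\lambda+a+z)$. The objective therefore rises by about $\gamma R_{\rm clip}$ per step. Outliers too rare to appear in Adam's memory produce $\gamma R_{\rm mem}$ in the same way.

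Height gained at rate $\gamma R$ can be spent later on a slope of size $G$ where the noise inflates the denominator to $s_h$. Adam descends there by only $\gamma G^2/s_h$ per step. The two phases balance at $G^2\asymp s_hR$. The lower bound constructs such landscapes, and the upper bound shows that nothing worse can happen.

This also explains the square root. Let $\varphi(u)=h^{1-\theta}u^\theta$ above $h$. The denominator term $z(M)$ stays below $s_h$ if and only if $\theta\le p/2$. The ratio $a^2/z$ is largest at $M=h$ if and only if $\theta\ge2-3p/2$. Hard clipping has $\theta=0$ and violates the second condition for $p<4/3$. Only $\theta=1/2$ meets both conditions for every $p>1$.

## 3 Convergence of Clipped Adam under Heavy-Tailed Noise

**Theorem 1.** Suppose Assumptions 1–2 hold. Let $T\ge2$, $\delta\in(0,1)$, $\lambda>0$, $\beta_2=1-1/T$ and $\max\{\sigma,4\sqrt{L\Delta}\}\le h\le\sigma T^{1/p}$. Let $\varphi$ be a clipping rule with $\varphi_h^{\rm hard}\le\varphi\le\varphi_h^{\rm root}$. Put
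$$s=s_h,\qquad R=R_{\rm mem}(T)+R_{\rm clip}(h)+\sqrt{\frac{L\Delta}T},\qquad\Lambda=\ln\frac{eT(1+s/\lambda)}\delta .$$
Run Algorithm 1 with $\gamma_t=\gamma=c\Delta/(d\Lambda TR)$, for a sufficiently small constant $c$. Then, with probability at least $1-\delta$,
$$\frac1T\sum_{t=1}^T\|\nabla f(w_t)\|\lesssim\Lambda\sqrt{d\,\big(\lambda+s+\sqrt{L\Delta}\big)R}.$$
For $\delta=1/T$, the same bound holds in expectation.

The denominator contains the current sample, as it does in practice, and the objective may be unbounded above. Since $R_{\rm clip}(h)\le a(h)$ and $R_{\rm mem}(T)\le\sigma T^{1/p-1}$, the bound has no polynomial blow-up as $\lambda\to0$.

Taking $h\asymp T^{1/(3p-2)}$ and $\lambda=s_h$ gives the exponent $(p-1)/(3p-2)$ for every $p$. That stabilizer grows polynomially in $T$ and is as large as the adaptive part of the denominator, so the method is close to clipped SGD with momentum. From now on we consider the adaptive regime $\lambda\le\sigma$.

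## 4 A Lower Bound for Every Clipping Rule

Call a schedule *admissible with peak* $\gamma>0$ if $0\le\gamma_t\le\gamma$ for all $t$, and $\gamma_t\ge\gamma/8$ for $T/8<t\le T/2$. This covers constant steps and the usual linear warm-up followed by cosine or linear decay.

Let $\varepsilon_0=\varepsilon_0(p,\beta_1)$ be the small constant fixed in the proof of Lemma 6. The *effective threshold* of a rule is
$$h_\varphi=\sup\{u:\varphi(u)\ge\varepsilon_0u\}\in[\sigma/\varepsilon_0,\infty].$$

**Theorem 2.** Let $T\ge8$, $0<\lambda\le\sigma$ and $\beta_1\le\beta_2<1$. Take any clipping rule and any admissible schedule with peak $\gamma$. Put
$$N=\min\Big\{T,\frac1{1-\beta_2}\Big\},\qquad n=\min\{N,(h_\varphi/\sigma)^p\},\qquad s=\sigma n^{1/p-1/2},\qquad\ell=\ln(en),$$
$$R=\frac\Delta{\gamma T}+\min\Big\{L\gamma,\lambda,\frac\sigma{\sqrt T}\Big\}+R_{\rm mem}\big(N\ln(eN)\big)+R_{\rm clip}(h_\varphi).$$
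There is a one-dimensional instance satisfying Assumptions 1–2 on which, with probability at least a positive constant,
$$|f'(w_t)|=G:=c\min\Big\{\sqrt{L\Delta},\ \frac{\sqrt{sR}}{\ell^2}\Big\}\qquad\text{for all }T/2+1\le t\le T .$$

The failure has constant probability and includes the last iterate. The law of the noise depends only on the current point.

## 5 Exact Exponents and the Optimal Rule

Fix $p,\sigma,L,\Delta,d$ and $\beta_1$. Let $\lambda=\lambda_0T^{-\kappa}$, where $0<\lambda_0\le\sigma$ and $\kappa\ge0$ are fixed. For a family $\Phi$ of rules, define
$$\mathrm{Err}_T(\Phi)=\inf\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|.$$
The infimum is over $\varphi\in\Phi$, $\beta_2\in[\beta_1,1)$ and admissible schedules. The supremum is over instances satisfying Assumptions 1–2. Below, $\widetilde\Theta$ and $\widetilde\Omega$ hide the fixed parameters and powers of $\ln T$.

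**Theorem 3.** Let $\rho=1-1/p$, $\bar\kappa=\min\{\kappa,\rho\}$ and $\mu=\min\{1/2,\,2\rho-\bar\kappa\}$. Set
$$\alpha_*=2\mu\,\frac{p-1}{3p-2},\qquad\alpha_{\rm hard}=\frac{p^2+6p-8}{8p}-\frac{p\bar\kappa}4,\qquad\alpha_0=\frac{(5p-6)_+}{\max\{4p,16(p-1)\}}.$$

1. *Best rule.* Both $\mathrm{Err}_T(\text{all rules})$ and $\mathrm{Err}_T(\text{root clipping})$ are $\widetilde\Theta(T^{-\alpha_*})$.
2. *Hard clipping.* If $p\ge4/3$, the error is $\widetilde\Theta(T^{-\alpha_*})$. If $p<4/3$, it is $\widetilde\Theta(T^{-(\alpha_{\rm hard})_+})$, and $(\alpha_{\rm hard})_+<\alpha_*$. If moreover $\alpha_{\rm hard}<0$, it is bounded below by a positive constant.
3. *No clipping.* If $\kappa=0$, the error of the identity rule is $\widetilde\Omega(T^{-\alpha_0})$.

For $\kappa=0$ and $p\ge4/3$, clipping improves the exponent by at least
$$\alpha_*-\alpha_0=\frac{(2-p)^2}{16(p-1)(3p-2)}>0 .$$
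For Adam, then, the advantage of combining clipping with normalization that Sun et al. (2025) asked about is polynomial. At $p=6/5$ and $\kappa=0$, the exponents are $0$ without clipping, $1/15$ with hard clipping and $1/12$ with root clipping. Normalized SGD has exponent $1/8$.

Part 1 also marks the limit of clipping. Some rule brings Adam to the exponent of normalized SGD if and only if $\kappa\le(3p-4)/(2p)$. With a negligible stabilizer, no rule does so for any $p<2$.

## 6 Concluding Remarks

For Adam, the shape of the clipping rule affects the exponent and even convergence itself. A good rule keeps the second moment small while letting the denominator register how much has been removed. The square root does both.

The exponents are exact for fixed $d$ and $\beta_1$, and we make no claim that the factor $\sqrt d$ in Theorem 1 is sharp. The lower bounds concern the average and last iterates. They do not cover the best iterate, weight decay, or thresholds that change during the run.

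## Appendix A. Technical Lemmas

Write
$$\frac{m_t}{1-\beta_1^t}=\sum_{k\le t}\pi_{t,k}\hat g_k,\qquad V_t:=\frac{v_t}{1-\beta_2^t}=\sum_{k\le t}\chi_{t,k}\hat g_k^2,\qquad\omega_t=\chi_{t,t}.$$
Each family of weights sums to one, and $V_t=(1-\omega_t)V_{t-1}+\omega_t\hat g_t^2$ with $V_0=0$. Throughout, $N=\min\{T,1/(1-\beta_2)\}$.

**Lemma 1.** For $k\le t\le T$:

(a) $\pi_{t,k}\le\beta_1^{t-k}$, $\ \pi_{t,t}\ge1-\beta_1$, $\ \chi_{t,k}=\omega_t\beta_2^{t-k}$, and $1/\min\{t,N\}\le\omega_t\le1/t+1/N$.

(b) $\chi_{t,k}\ge\omega_t/e$ if $t-k\le N-1$.

(c) If $\beta_1\le\beta_2$, then $\pi_{t,k}|\hat g_k|/D_t\le\beta_1^{(t-k)/2}\sqrt N$ in every coordinate.

**Lemma 2.** If $X_t\in[-1,1]$ is determined by $g_1,\dots,g_t$, then with probability at least $1-\delta$,
$$\sum_{t\le T}(X_t-\mathbb E_tX_t)\le\sum_{t\le T}\mathbb E_tX_t^2+\ln(1/\delta).$$

The next two lemmas use the setting of Theorem 1. Put $G_0=2\sqrt{L\Delta}\le h/2$ and define, coordinatewise,
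$$A_t=\lambda+\sqrt{(1-\omega_t)V_{t-1}},\quad\psi_t=\frac{\hat g_t}{D_t},\quad\tilde\psi_t=\frac{\hat g_t}{A_t}1_{\{\sqrt{\omega_t}|\hat g_t|\le A_t\}},\quad y_t=T\omega_t\,\mathbb E_t\psi_t^2 .$$
The vector $A_t$ is known before $g_t$ is drawn. Such surrogate denominators, and the logarithmic sum used below, are standard tools (Ward et al., 2019; Défossez et al., 2022).

**Lemma 3.** On every sample path, $|\tilde\psi_t|\le\min\{2|\psi_t|,\sqrt T\}$ coordinatewise, $\sum_t\omega_t\|\psi_t\|^2\lesssim d\Lambda$, and $\sum_t\|u_t\|^2\lesssim dT\Lambda$. If $\tau\le T$ and $\|\nabla f(w_t)\|\le G_0$ for $t\le\tau$, then
$$f(w_{\tau+1})-f(w_1)\le-\gamma\sum_{t\le\tau}\langle\nabla f(w_t),\tilde\psi_t\rangle+C\gamma d\Lambda\big(G_0\sqrt T+L\gamma T\big).$$

**Lemma 4.** If $\|\nabla f(w_t)\|\le G_0$, then for every coordinate $i$,
$$\mathbb E_t\big[\partial_if(w_t)\,\tilde\psi_{t,i}\big]\ge\frac{\partial_if(w_t)^2}{4(A_{t,i}+s+G_0)}-CR\,(1+y_{t,i}).$$

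The last three lemmas use the setting of Theorem 2, with $d=1$ and $w_1=0$. We call $F=-f'$ the *force*, $Y_t=-g_t$ the *sample* and $-m_t$ the *momentum*. Positive momentum moves the iterate to the right. A noise is *admissible* if it has mean zero and $p$-th absolute moment at most $\sigma^p$. Put
$$R'=R_{\rm mem}(N\ln(eN))+R_{\rm clip}(h_\varphi),\qquad R''=\min\{L\gamma,\lambda,\sigma/\sqrt T\}.$$

**Lemma 5 (slow descent).** For every $G>0$ there is a random variable $Y\ge0$, with $Y-G$ admissible, that has the following property. If the samples from time $\tau$ on are independent copies of $Y$, then for any values of the earlier samples,
$$\mathbb E\sum_{t=\tau}^T|u_t|\lesssim T\Big(\frac{\ell G}s+\frac{\ell^2}{\sqrt n}\Big).$$

**Lemma 6 (ramp).** There are $a\in(0,\sigma]$, $\nu\in(0,1]$ with $a\nu\gtrsim R'$, a constant $c_0>0$, and an admissible noise $\zeta$ with the following property. Suppose $|F|\le a$ everywhere and $Y_t=F(w_t)+\zeta_t$. Then, with probability at least $1/2$:

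- $w_t\ge c_0\gamma T\nu$ for all $t\in(T/4,T]$, and
- $D_t\le300a/\nu$ for at least half of the times $t\in(T/4,T/2]$.

**Lemma 7 (staircase).** There is a constant $c_2>0$ with the following property. Suppose $R''\ge s/(c_2n)$ and $0<G\le\sqrt{c_2sR''}$. Then there are $w^*>0$, an $L$-Lipschitz force on $(-\infty,w^*]$ and an admissible noise such that
$$f\ge f(0),\qquad F(w^*)=G,\qquad f(w^*)-f(0)\gtrsim\gamma TR'',$$
and the iterate reaches $[w^*,\infty)$ by time $T/2+1$ with probability $\gtrsim1$.

## Appendix B. Proof of Theorem 1

As is usual for clipped methods (Sadiev et al., 2023), we show that the iterates stay in a sublevel set. Let $\tau$ be the largest $t\le T$ such that $f(w_k)-\inf f\le2\Delta$ for all $k\le t$. The event $\{t\le\tau\}$ is known before $g_t$ is drawn, and on it $\|\nabla f(w_t)\|\le G_0$.

We have $\varphi(u)^2\le\min\{u^2,hu\}\le u^ph^{2-p}$. Separating the cases where the noise has norm below and above $G_0$ gives $\mathbb E_t\|\hat g_t\|^2\le4G_0^2+4s^2$ on $\{t\le\tau\}$.

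Apply Lemma 2, with $\delta/3$, to each of
$$-\frac{\omega_t\|\psi_t\|^2}{2d}\in\Big[-\frac12,0\Big],\qquad-1_{\{t\le\tau\}}\frac{\langle\nabla f(w_t),\tilde\psi_t\rangle}{G_0\sqrt{dT}}\in[-1,1],\qquad1_{\{t\le\tau\}}\frac{\|\hat g_t\|^2}{Ts^2}\in[0,1].$$
The first sequence satisfies $X_t^2\le|X_t|/2$. The second satisfies $\mathbb E_tX_t^2\le4\sum_iy_{t,i}/(dT)$. The third satisfies $X_t^2\le X_t$. With Lemma 3 we conclude that, with probability at least $1-\delta$,
$$\sum_{t,i}y_{t,i}\lesssim dT\Lambda,\qquad\sum_{t\le\tau}\langle\nabla f(w_t),\mathbb E_t\tilde\psi_t-\tilde\psi_t\rangle\lesssim G_0\sqrt{dT}\,\Lambda,\qquad\sum_{t\le\tau}\|\hat g_t\|^2\lesssim T\Lambda(G_0^2+s^2).\tag{1}$$

Work on this event and put $W_t=\max_iA_{t,i}+s+G_0$. Since $G_0\sqrt T\le2TR$ and $L\gamma\le R$, Lemmas 3 and 4 give
$$f(w_{\tau+1})-\inf f+\frac\gamma4\sum_{t\le\tau}\frac{\|\nabla f(w_t)\|^2}{W_t}\le\Delta+C\gamma d\Lambda TR\le2\Delta$$
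for small $c$. By the maximality of $\tau$, we have $\tau=T$. It follows that $\sum_t\|\nabla f(w_t)\|^2/W_t\le8\Delta/\gamma\lesssim d\Lambda TR$.

By Lemma 1(a), $A_{t,i}\le\lambda+(2\sum_{k\le T}\|\hat g_k\|^2/t)^{1/2}$. So (1) gives $\sum_tW_t\lesssim T\sqrt\Lambda\,(\lambda+s+G_0)$. The Cauchy–Schwarz inequality now proves the high-probability bound.

On every path, Lemma 3 gives
$$\|\nabla f(w_t)\|\le\sqrt{2L\Delta}+L\gamma\sum_k\|u_k\|\lesssim\sqrt{L\Delta T}.$$
For $\delta=1/T$, the failure event therefore contributes at most $C\sqrt{L\Delta/T}$ to the expectation. This is dominated by the stated bound. ∎

## Appendix C. Proof of Theorem 2

We first note that
$$R'\gtrsim s/n.\tag{2}$$
If $n=(h_\varphi/\sigma)^p$, take $M=h_\varphi$. Then $a(M)=s/\sqrt n$ and $\lambda,a(M),z(M)\le s$, so $R_{\rm clip}(h_\varphi)\ge s/(3n)$. If $n=N$, then $R'\ge\sigma N^{2/p-2}/(2\ln(eN))\gtrsim s/n$, because $p<2$.

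The constant $c$ in $G$ is chosen last. No hidden constant below depends on it.

**Step 1: it suffices to reach a high point.** Suppose we have $w^*\ge0$, an $L$-Lipschitz force on $(-\infty,w^*]$ and admissible noise there, such that:

- $F(w^*)=G$ and $f\ge f(0)-\Delta$;
- $H:=f(w^*)-f(0)+\Delta/2\gtrsim\gamma TR$;
- the iterate reaches $[w^*,\infty)$ by time $T/2+1$ with probability $\gtrsim1$.

Set $F=G$ on $I=[w^*,w^*+H/G]$. To the right of $I$, let $F$ decrease at rate $L$ to zero and then stay at zero. This last part lowers $f$ by $G^2/(2L)\le\Delta/2$, so Assumption 2 holds. On $[w^*,\infty)$ use the noise $Y-G$ of Lemma 5.

When the iterate first reaches $[w^*,\infty)$, its momentum is nonnegative. All samples in $I$ are nonnegative, so it can leave $I$ only to the right. By Lemma 1(c), its initial overshoot is at most $C\gamma\sqrt N\le C\gamma T/\sqrt n$.

Until it leaves $I$, the run agrees with the run in Lemma 5. By Markov's inequality and (2), the conditional probability of leaving by time $T$ is at most
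$$\frac{C\gamma T}H\Big(\frac{\ell G^2}s+\frac{\ell^2G}{\sqrt n}\Big)\lesssim\frac{c^2R+c\sqrt{Rs/n}}R\lesssim c .$$
For small $c$ this is at most $1/2$, which gives the theorem.

**Step 2: reaching a high point.**

*Case I: $\Delta/(\gamma T)\ge R/4$.* Take $w^*=0$, and $F=G$ with no noise on $(-\infty,0)$.

*Case II: $R''\ge R/4$ and $R''\ge s/(c_2n)$.* For small $c$ we have $G\le\sqrt{c_2sR''}$, so Lemma 7 applies.

*Case III: neither holds.* By (2), $R'\gtrsim R$. Take $a,\nu,\zeta$ from Lemma 6 and put $X=c_0\gamma T\nu$. Then
$$aX\gtrsim\gamma TR,\qquad G^2/L\le c^2\Delta\le c^2\gamma TR\lesssim c^2aX.\tag{3}$$

If $G\le a$, Step 1 is not needed. Let $F=-G$ on $[0,\infty)$ and $F=0$ on $(-\infty,-G/L]$, interpolate linearly, and use $\zeta$ everywhere. This instance satisfies Assumption 2, and Lemma 6 proves the theorem.

If $G>a$, define the force as follows:

- $F=0$ on $(-\infty,-a/L]$, and $F$ decreases linearly to $-a$ at $0$;
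- $F=-a$ on $[0,X/2]$;
- $F$ then increases at rate $L$, passing $a$ at a point $w^\circ$ and reaching $G$ at $w^*$.

Use $\zeta$ on $(-\infty,w^\circ)$ and no noise on $[w^\circ,w^*)$. For small $c$, (3) gives
$$w^\circ=X/2+2a/L\le X,\qquad f(w^*)-f(0)\ge aX/2-G^2/(2L)\ge aX/4 .$$
Also $f\ge f(0)-a^2/(2L)\ge f(0)-\Delta$.

Couple this run with an auxiliary run that has force $\min\{F,a\}$, extended by $a$ to the right, and noise $\zeta$ everywhere. The two agree until they reach $[w^\circ,\infty)$. On the event of Lemma 6, this happens by time $\lfloor T/4\rfloor+1$.

From then until it reaches $[w^*,\infty)$, the true run has nonnegative momentum and clipped samples in $[a,G]$. Hence $D_t\le D_t^{\rm aux}+G$. At half of the times in $(T/4,T/2]$ this is at most $301G/\nu$, and the step is at least $(\gamma/8)(1-\beta_1)a\nu/(301G)$. These steps would cover a distance $\gtrsim aX/G$. By (3), this exceeds $G/L\ge w^*-w^\circ$ for small $c$. So the hypotheses of Step 1 hold. ∎

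## Appendix D. Proof of Theorem 3

Constants may now depend on all the fixed parameters. We rescale so that $\sigma=1$ and take $T$ large. Then $R_{\rm mem}(T)\asymp T^{-(2\rho-\bar\kappa)}$. Up to logarithms, Theorem 1 bounds the squared error by
$$h^{1-p/2}\big(T^{-\mu}+R_{\rm clip}(h)\big).\tag{4}$$

Theorem 2 bounds the error below by a constant times $G$. When using it we write $h=n^{1/p}\in[1,T^{1/p}]$, so that $s=h^{1-p/2}$. For every $\gamma$, the first two terms of its $R$ sum to $\gtrsim\min\{T^{-1/2},\lambda\}$. If $\kappa>1/2$ then $\mu=\rho$, and the memory term alone is $\gtrsim T^{-\mu}/\ln(eT)$. Together with (2), in all cases
$$R\gtrsim\frac{T^{-\mu}}{\ln(eT)}+h^{1-3p/2}.\tag{5}$$

**Part 1.** The expression $h^{1-p/2}T^{-\mu}+h^{2-2p}$ has one increasing and one decreasing term. They are equal at $h_*=T^{2\mu/(3p-2)}$, with common value $T^{-2\alpha_*}$. By (5), this proves the lower bound for every rule.

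For root clipping below the cap, $z(M)=\sqrt{h\,a(M)}$. Therefore $a^2/z=a^{3/2}/\sqrt h\le h^{1-3p/2}$. Where the cap is active, $M\ge T^{1/p}$, so $a^2/(\lambda+a)\le R_{\rm mem}(T)$. Taking $h=h_*$ in (4) proves the upper bound.

**Part 2.** Let $R_{\rm hard}(h)$ denote $R_{\rm clip}(h)$ for hard clipping at $h$. Here $a^2/z=M^{2-3p/2}/h$. If $p\ge4/3$, this gives $R_{\rm hard}(h)\le h^{1-3p/2}$, and we finish as in Part 1.

Let $p<4/3$, so that $\rho<1/4$. Now $a^2/z$ increases with $M$ and $a^2/\max\{\lambda,a\}$ decreases. Up to constants, the supremum is attained where $z=\max\{\lambda,a\}$. This point satisfies $M\ge h$, because $z(h)\ge1$. Solving for it and writing $h=T^y$ gives
$$R_{\rm hard}(h)\asymp T^{-E(y)},\qquad E(y)=\max\Big\{4\rho y-(1-4\rho)\kappa,\ \frac{2\rho y}{1-2\rho}\Big\}.$$
The function $E$ is convex with $E(0)=0$. For $y_*=1/2-\bar\kappa$, substitution gives
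$$E(y_*)=\mu,\qquad\mu-(1-p/2)\,y_*=2\alpha_{\rm hard}.$$
Taking $h=T^{y_*}$ in (4) gives the upper bound when $\alpha_{\rm hard}\ge0$. Letting $\gamma\to0$ gives an $O(1)$ bound in every case.

For the lower bound, we claim $R\gtrsim R_{\rm hard}(h)/\ln(eh)$. If $h=h_\varphi$, this holds because the actual clipping level is below $h$, which only decreases $z$. If $n=N$, it holds because $R_{\rm hard}(h)\le R_{\rm mem}(N)\le\ln(eN)\,R'$.

For $y\le y_*$, convexity gives $E(y)\le\mu y/y_*$. For $y\ge y_*$ we use (5). Thus
$$sR\gtrsim\frac{h^{-2\alpha_{\rm hard}/y_*}}{\ln(eh)}\quad(y\le y_*),\qquad sR\gtrsim\frac{T^{-2\alpha_{\rm hard}}}{\ln(eT)}\quad(y\ge y_*).$$
This proves the lower bound when $\alpha_{\rm hard}\ge0$. When $\alpha_{\rm hard}<0$, the positive powers dominate all the logarithms, including $\ell\asymp\ln(eh)$, and $G\gtrsim1$.

Finally, $\mu=E(y_*)\le4\rho y_*$, and $8\rho<3p-2$ for $p<4/3$. Hence $y_*>2\mu/(3p-2)$. Since $2\alpha_*=\mu-(1-p/2)\cdot2\mu/(3p-2)$, we obtain $\alpha_{\rm hard}<\alpha_*$.

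**Part 3.** Here $n=N$, and
$$sR\gtrsim\frac{N^{1/2-3\rho}+N^{1/2-\rho}T^{-1/2}}{\ln(eT)}.$$
If $\rho\le1/6$, the numerator is at least $1$. Otherwise its minimum over $N\le T$ is attained, up to a constant, at $N=T^{\min\{1,1/(4\rho)\}}$. Its order there is $T^{-2\alpha_0}$. ∎

## Appendix E. Proofs of Technical Lemmas

### E.1 Proofs of Lemmas 1 and 2

We have $\pi_{t,k}=\beta_1^{t-k}/\sum_{j<t}\beta_1^j$, and likewise for $\chi$. Hence $\omega_t\ge\max\{1/t,1-\beta_2\}$ and $\omega_t=1-\beta_2+\beta_2^t\omega_t\le1/N+1/t$. This proves (a). Part (b) follows from $\beta_2\ge1-1/N$ and $(1-1/N)^{N-1}\ge1/e$. Part (c) follows from $D_t\ge\sqrt{\chi_{t,k}}\,|\hat g_k|$ and (a).

For Lemma 2, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that $\exp\sum_{k\le t}(X_k-\mathbb E_kX_k-\mathbb E_kX_k^2)$ is a supermartingale. Apply Markov's inequality. ∎

### E.2 Proof of Lemma 3

Fix a coordinate and put $S_t=\sum_{k\le t}\hat g_k^2\le T^2s^2$. Since $N=T$, Lemma 1 gives $1/t\le\omega_t\le2/t$ and $S_t/(et)\le V_t\le2S_t/t$. Therefore
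$$\sum_t\omega_t\psi_t^2\le2e\sum_t\frac{\hat g_t^2}{\lambda^2+S_t}\le2e\ln\Big(1+\frac{S_T}{\lambda^2}\Big)\lesssim\Lambda.\tag{6}$$
In particular, $\sum_t\psi_t^2\lesssim T\Lambda$. For $k\le t$ we have $D_k\lesssim\sqrt{t/k}\,D_t$, so
$$|u_t|\lesssim\sum_{k\le t}\beta_1^{t-k}\sqrt{t-k+1}\,|\psi_k|.$$
Young's convolution inequality gives $\sum_tu_t^2\lesssim T\Lambda$.

*Truncation.* We have $A_t\le D_t\le A_t+\sqrt{\omega_t}|\hat g_t|$. If $\sqrt{\omega_t}|\hat g_t|\le A_t$, then $D_t\le2A_t$. Otherwise $\sqrt{\omega_t}|\psi_t|\ge1/2$. In both cases
$$|\tilde\psi_t|\le\min\{2|\psi_t|,\sqrt T\},\qquad|\psi_t-\tilde\psi_t|\le2\sqrt{\omega_t}\,\psi_t^2 .$$
By (6), $\sum_t|\psi_t-\tilde\psi_t|\lesssim\sqrt T\Lambda$.

*Momentum.* Put $\bar u_t=m_t/D_t=(1-\beta_1^t)u_t$ and $\bar u_0=0$. Then $\sum_t|u_t-\bar u_t|\lesssim\sqrt{T\Lambda}$, and
$$(1-\beta_1)\psi_t=\bar u_t-\beta_1\bar u_{t-1}+r_t,\qquad r_t=\beta_1\bar u_{t-1}(1-D_{t-1}/D_t),\quad r_1=0 .$$
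From $|D_t-D_{t-1}|\le\sqrt{\omega_t}|\hat g_t|+\omega_tD_{t-1}$ we get $|1-D_{t-1}/D_t|\lesssim\sqrt{\omega_t}|\psi_t|+1/t$. Cauchy–Schwarz and (6) give $\sum_t|r_t|\lesssim\sqrt T\Lambda$.

Return to vectors and write $\nabla_t=\nabla f(w_t)$. Summation by parts gives
$$\sum_{t\le\tau}\langle\nabla_t,\bar u_t-\beta_1\bar u_{t-1}\rangle=(1-\beta_1)\sum_{t\le\tau}\langle\nabla_t,\bar u_t\rangle+\beta_1\langle\nabla_\tau,\bar u_\tau\rangle-\beta_1\sum_{t<\tau}\langle\nabla_{t+1}-\nabla_t,\bar u_t\rangle .$$
Since $\|\nabla_{t+1}-\nabla_t\|\le L\gamma\|u_t\|$, the preceding estimates yield
$$\Big|\sum_{t\le\tau}\langle\nabla_t,u_t-\tilde\psi_t\rangle\Big|\lesssim d\Lambda\big(G_0\sqrt T+L\gamma T\big).$$
Summing $f(w_{t+1})\le f(w_t)-\gamma\langle\nabla_t,u_t\rangle+L\gamma^2\|u_t\|^2/2$ completes the proof. ∎

### E.3 Proof of Lemma 4

Drop the index $t$, and drop $i$ from $A,\psi,\tilde\psi,y$. All expectations are conditional on the past. Put $x=\partial_if(w_t)$, $W=A+s+G_0$ and $a_T=\sigma T^{1/p-1}$. Let $\mathcal B=\{\sqrt\omega|\hat g_i|>A\}$ and $r=\mathbb P(\mathcal B)$.

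On $\mathcal B$ we have $\omega\psi^2\ge1/4$, so $r\le4y/T$. Also $\mathbb E\tilde\psi^2\le4y$.

If $r>1/2$, then $y>T/8$ and $|x\tilde\psi|+x^2/W\le2G_0\sqrt T\lesssim Ry$, which proves the claim. Assume from now on that $r\le1/2$.

*Splitting the bias.* Let $B=|A\,\mathbb E\tilde\psi-(1-r)x|$. By unbiasedness,
$$B\le\mathbb E\big[|g_i-x|1_{\mathcal B}\big]+\mathbb E\big[|g_i|1_{\{\|g\|>h\}}1_{\mathcal B^c}\big].$$
Let $M_A=\min\{M\ge h:z(M)\le A\}$. It exists because $z$ is continuous and tends to zero. Call the first expectation $B_1$. Split the second into $B_2$, over $\|g\|>M_A$, and $B_3$, over $h<\|g\|\le M_A$.

Since $\|\nabla f(w_t)\|\le h/2$, we have $\mathbb E[\|g\|^p1_{\{\|g\|>h\}}]\le4\sigma^p$. This and Hölder's inequality give
$$B_1\le\sigma r^{1-1/p}\lesssim a_T\,y^{1-1/p},\qquad B_2\le4a(M_A),\qquad B_2+B_3\le4a(h).\tag{7}$$
Outside $\mathcal B$ we have $|g_i|=A|\tilde\psi|\,\|g\|/\varphi(\|g\|)$. Moreover $M^2/\varphi(M)^2=(M/\sigma)^p\,(a(M)/z(M))^2$. Cauchy–Schwarz therefore gives
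$$B_3\le4A\sqrt y\sup_{h<M\le M_A}\frac{a(M)}{z(M)},$$
where an empty supremum is zero.

*The cost of each part.* Let $Q(b)=\min\{b^2/A,\ b\sqrt y\}$.

- Since $A\ge\lambda$ and $1-1/p\le1/2$, we have $Q(B_1)\lesssim\min\{a_T^2/\lambda,a_T\}(1+y)\lesssim R_{\rm mem}(T)(1+y)$.
- Since $2A\ge\lambda+z(M_A)$, we have $Q(B_2)\lesssim(1+y)\,a(M_A)^2/(A+a(M_A))\lesssim R_{\rm clip}(h)(1+y)$.
- For $h<M\le M_A$ we have $z(M)\ge A\ge\lambda$. Taking the supremum over these $M$ gives $Q(B_3)\lesssim y\sup\min\{a^2/z,a\}\lesssim R_{\rm clip}(h)\,y$.

Hence $Q(B)\le9\max_jQ(B_j)\lesssim R(1+y)$. Because $a_T\le a(h)\le s=z(h)$ and $W\ge\lambda+s$, (7) also gives $B^2/W\lesssim R(1+y)$.

*Conclusion.* We have $\mathbb E[x\tilde\psi]\ge(x^2/2-|x|B)/A$. If $|x|\ge4B$, this is at least $x^2/(4W)$. If $|x|<4B$, then
$$-\mathbb E[x\tilde\psi]\le\min\{|x|B/A,\ 2|x|\sqrt y\}\le8Q(B),\qquad x^2/W\le16B^2/W .$$
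Both are $\lesssim R(1+y)$. ∎

### E.4 Proof of Lemma 5

Let $U$ be uniform on $[0,1]$. For a small constant $c_p\le1$, set
$$M=\min\{c_p\sigma n^{1/p},\ nG/\ell\},\qquad Z=\frac M{\max\{1,nU\}},\qquad Y=G-\mathbb EZ+Z .$$
Then $\mathbb EZ=M\ell/n\le G$ and $\mathbb EZ^p\le pM^p/((p-1)n)$. So $Y\ge Z>0$, and $Y-G$ is admissible for small $c_p$. Since $Z\le h_\varphi$, we have $\varepsilon_0Z\le\varphi(Y)\le Y$.

By Lemma 1(c), the samples before $\tau$ contribute at most $C\sqrt N\le CT/\sqrt n$ to $\sum_{t\ge\tau}|u_t|$.

Fix $t\ge\tau$. Let $j=\min\{t-\tau+1,\lfloor N\rfloor\}$, and let $S$ be the sum of the last $j$ values $Z_k^2$. Lemma 1 gives $D_t\gtrsim\sqrt{S/N}$. For $\tau\le k\le t$, the variable $Y_k$ increases with $Z_k$ while $S^{-1/2}$ does not. Hence $\mathbb E[Y_kS^{-1/2}]\le G\,\mathbb ES^{-1/2}$. The samples from $\tau$ on therefore contribute at most $CG\sqrt N\,\mathbb ES^{-1/2}$ to $\mathbb E|u_t|$.

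The maximum of $j$ copies of $Z$ has expected reciprocal at most $(1+n/j)/M$. If $j>2n$, form $K\asymp j/n$ disjoint blocks of length $\lceil n\rceil$, with maxima $\bar Z_1,\dots,\bar Z_K$. Jensen's inequality gives $S^{-1/2}\le K^{-3/2}\sum_i\bar Z_i^{-1}$. In all cases,
$$\mathbb ES^{-1/2}\lesssim\frac1M\Big(\frac nj1_{\{j<n/2\}}+\sqrt{\frac nj}\Big).$$
Sum over $t$, using $\lfloor N\rfloor\ge n/2$ and $n\le N\le T$. The total is at most
$$\frac{CG}M\big(\sqrt N\,n\ell+T\sqrt n\big)\lesssim\frac{\ell TG\sqrt n}M\lesssim T\Big(\frac{\ell G}s+\frac{\ell^2}{\sqrt n}\Big).\qquad∎$$

### E.5 Proof of Lemma 6

We choose an outlier size $M$ and put $q=(\sigma/M)^p$.

- If the clipping term of $R'$ is the larger one, take $M\ge h_\varphi$ attaining at least half of the supremum, and put $z=z(M)$.
- Otherwise take $M$ such that $q=\varepsilon_0/(N\ln(eN))$, and put $z=0$.

In both cases $q\le\varepsilon_0$, and we require $\varepsilon_0\le1/100$. Let $I$ be Bernoulli with mean $q$, and set
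$$a=qM/4,\qquad\nu=\frac a{\lambda+a+z},\qquad\zeta=2a-MI/2 .$$
Then $\zeta$ is admissible and $a\nu\gtrsim R'$. Since $\lambda+a\le2\sigma$ and $z\le\varepsilon_0\sqrt qM$,
$$\sqrt q/\nu\le8\varepsilon_0^{1/p-1/2}+4\varepsilon_0.\tag{8}$$
If $I_t=0$, the sample lies in $[a,3a]$ and is not clipped. If $I_t=1$, it lies in $[-M/2,-M/4]$, and its clipped size lies in $[\varphi(M)/4,\varphi(M)]$. The constants in the rest of this proof do not depend on $\varepsilon_0$.

*Forward motion.* We claim that $\mathbb P(D_t>300a/\nu)\le1/100$. In the first case this follows from $\mathbb ED_t\le\lambda+3a+z$.

In the second case, let $J=\lceil2N\ln(1/q)\rceil$. If $N=T$, no sample precedes the last $J$. If $N<T$, the earlier samples have total weight at most $\beta_2^J\le q^2$, so they contribute at most $4a^2$ to $V_t$. Thus $D_t\le\lambda+4a$ unless one of the last $J$ samples is an outlier. That event has probability at most $qJ\le3\varepsilon_0(2+\ln(1/\varepsilon_0))$, which is below $1/100$ for small $\varepsilon_0$.

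Call $t$ *good* if $I_t=0$ and $D_t\le300a/\nu$. By Markov's inequality, at least half of any fixed set of times are good with probability at least $24/25$. Apply this to $(T/8,T/4]$ and to $(T/4,T/2]$. At each good time of the first interval, the current sample contributes at least $\gamma(1-\beta_1)\nu/2400$ to the step. The positive samples therefore produce a total displacement of at least $2c_0\gamma T\nu$ in the steps $t\le T/4$, with $c_0=c_0(\beta_1)$.

*Backward motion.* The outliers contribute at most
$$4\gamma\sum_{k\le t}\pi_{t,k}I_k\Big(\sum_{i\le t}\chi_{t,i}I_i\Big)^{-1/2}$$
to the leftward motion at time $t$. Let $j=\min\{t,\lfloor N\rfloor\}$. Given $I_k=1$, Lemma 1 bounds the inner sum below by $\beta_2^{t-k}(1+X)/(2ej)$. Here $X$ counts the other outliers among the last $j$ samples, so it dominates a $\mathrm{Bin}(j-1,q)$ variable and $\mathbb E(1+X)^{-1}\le1/(jq)$.

The expected contribution is therefore at most $C\gamma\sqrt q\sum_k\beta_1^{(t-k)/2}\lesssim\gamma\sqrt q$. With probability at least $24/25$, the total leftward displacement up to time $T$ is at most $C\gamma T\sqrt q$. By (8), we can fix $\varepsilon_0$ so small that this is at most $c_0\gamma T\nu$. The three events hold together with probability at least $22/25$. ∎

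### E.6 Proof of Lemma 7

Put $M=\sigma n^{1/p}\le h_\varphi$ and use the admissible noise $(M/2)(I-1/n)$, where $I$ is Bernoulli with mean $1/n$. Set
$$P=c_1\gamma\sqrt n,\qquad K=c_2R''\sqrt n,\qquad c_1=(1-\beta_1)\varepsilon_0/1920,$$
with $c_2$ sufficiently small compared with $c_1$. The hypothesis and $R''\le\sigma/\sqrt T$ give $M/n\le K\le c_2\sigma$.

On $[-P/6,\infty)$, let $F$ be the $P$-periodic piecewise linear function with values $0,-4K,2K,0$ at $0,P/3,5P/6,P$. Put $F=2K$ further left. Its Lipschitz constant is $12K/P\le L$. Moreover $f\ge f(0)$, and $f$ rises by $KP$ in each period.

*The iterate cannot fall far back.* Every clipped sample is at least $-5K$. A leftward step therefore has length at most $5\gamma K/\lambda\le5(c_2/c_1)P$. On each interval $[kP-P/4,\,kP-P/12]$, $k\ge0$, we have $F\ge K$, so all clipped samples there are at least $K/2$.

To cross such an interval from right to left, the iterate must spend $j\ge c_1/(30c_2)-1$ consecutive steps in it just before leaving. Its momentum is then at least $(1-\beta_1^j)K/2-5K\beta_1^j$. For small $c_2$ this is positive, so it cannot leave to the left. Hence $w_t\ge\max_{k\le t}w_k-2P$ at all times.

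*Outliers move it up.* Call $t\in(T/4,T/2]$ a *success* if $I_t=1$ and $D_t\le10s$. We have $D_t\le2\sigma+M(\sum_k\chi_{t,k}I_k)^{1/2}$. Given $I_t=1$, the sum has mean at most $\omega_t+1/n\le6/n$, so $D_t$ has mean at most $5s$. Each such time is thus a success with probability at least $1/(2n)$.

At a success, $Y_t\ge M/4$. The weighted average of the clipped samples is then at least
$$(1-\beta_1)\varepsilon_0M/4-5K\ge(1-\beta_1)\varepsilon_0M/8 .$$
Since $M/s=\sqrt n$, the step is at least $3P$. So the running maximum rises by at least $P$.

The number $X$ of successes satisfies $\mathbb EX\ge T/(16n)$. It is at most the number of outliers, so $\mathbb EX^2\le2(T/n)^2$. By the Paley–Zygmund inequality, $X\ge k_*:=\lceil T/(32n)\rceil$ with probability $\gtrsim1$. On that event the iterate reaches $[k_*P,\infty)$ by time $T/2+1$.

Finally, $K^2\ge KM/n=c_2sR''\ge G^2$. So there is $w^*\in[k_*P-P/12,\,k_*P]$ with $F(w^*)=G$, and
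$$f(w^*)-f(0)\ge k_*KP\gtrsim\gamma TR''.$$
Restricting $F$ to $(-\infty,w^*]$ completes the proof. ∎
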